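\documentclass[leqno,11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ts}{\bm{\theta}^*}
\newcommand{\te}{\hat{\bm{\theta}}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\reg}{\mathit{reg}}

\begin{document}

\title{A Simple Regret Analysis for User-Side Fair Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair-LinUCB, due to Huang, Labille, Wu, Lee and Heffernan, is a contextual bandit
algorithm that tries to equalize the rewards of two groups of users. Its regret
guarantee, however, is derived from four imported lemmas, two of which rest on a
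self-normalized inequality for vector-valued martingales. In this paper, we prove the
same guarantee, with the same constants and at every confidence level, in about a page.
We expand the squared estimation error over one round and observe that the expansion
already contains the exponent of a scalar supermartingale. The remainder is at most the
leverage of the chosen context, which also controls the squared regret of the round. For
rewards in $[0,1]$, the model in which Fair-LinUCB was designed, the proof uses no
mixture and evaluates no integral. For unbounded sub-Gaussian noise it needs one more
fact, that a sum of two independent normal variables is normal.
\end{abstract}

\section{Introduction}

A recommender that learns from feedback can serve one group of users better than
another. Huang et al.\ \cite{huang} address this by adding a fairness term to the index
of LinUCB \cite{li}. Their main theorem bounds the regret of the resulting algorithm,
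Fair-LinUCB, by a quantity of order $d\sqrt{T}\log T$ with explicit constants. However,
most of the work in their proof is done by results quoted from \cite{abbasi,lattimore}.
The hardest of these is a confidence ellipsoid for ridge regression. It is proved by
building a supermartingale for every vector in $\mathbb{R}^d$, averaging the family
against a Gaussian measure, and evaluating the average. Table~\ref{tab} compares this
route with others.

\begin{table}[h]
\centering
\caption{Tools used to bound the estimation error}
\label{tab}
\smallskip
\begin{tabular}{l|p{8.2cm}|c}
\hline
Route & Tools & Constants of \cite{huang}\\
\hline\hline
Mixture \cite{abbasi,lattimore} & supermartingales mixed over $\mathbb{R}^d$, a
$d$-dimensional Gaussian integral, a bias--noise split & yes\\
\hline
Posterior ratio \cite{kirschner} & likelihood ratios mixed over $\mathbb{R}^d$, the
$d$-dimensional Gaussian posterior, a transfer to sub-Gaussian noise & yes\\
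\hline
Recursion \cite{dani} & error recursion, truncation, Freedman's inequality, a union
bound, an induction & no\\
\hline
This paper & error recursion, one scalar supermartingale (and a one-dimensional
convolution if rewards are unbounded) & yes\\
\hline
\end{tabular}
\end{table}

One round of the algorithm illustrates our argument. Let $V_t$ be the squared estimation
error in the norm of the design matrix, $\epsilon_t$ the noise, and $q_t$ the leverage of
the chosen context. Expanding a square gives
\[
V_t-V_{t-1}\le 2\,(h_t\epsilon_t-h_t^2/2)+q_t\epsilon_t^2,
\]
where the number $h_t$ is determined before the noise is drawn. The exponential of the
bracket has conditional mean at most one, by the definition of sub-Gaussian noise. With
rewards in $[0,1]$, the last term is at most $q_t$. Hence, with probability at least
$1-\delta$, the error $V_t$ never exceeds $V_0+2\log(1/\delta)+\sum_{s\le t}q_s$. This is
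already within the radius that the algorithm uses.

We make two contributions. The first is a short, complete proof of the regret theorem,
which uses only elementary facts and Ville's maximal inequality. The second concerns the
hypotheses. For rewards in $[0,1]$ we do not need the condition $\lambda\ge\max(1,L^2)$,
which enters \cite{huang} through a quoted lemma. We also show that the theorem fails if
the range of the fairness term is left unrestricted.

\section{Related Work}

\subsection{Confidence Sets by Mixing}
The method of mixtures goes back to Robbins and Siegmund and is developed in
\cite{pena}. In \cite{abbasi}, it gave the confidence ellipsoid on which the standard
analysis of LinUCB \cite[Chapters 19--20]{lattimore} is based. Later work
\cite{flynn,kirschner} tightened the radius and shortened the derivation. The shortest
derivation we know is the one in \cite{kirschner}, which reads the radius $\rho_t$ used
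below off the ratio of a Gaussian prior to its posterior. For unbounded noise our
supermartingale is this same ratio, and our verification is a one-dimensional instance of
the sequential mixing of \cite{kirschner}. For rewards in $[0,1]$ we use a different
supermartingale, which involves no mixing.

\subsection{Recursions for Least Squares}
The error recursion, and the bound on the sum of leverages by a log-determinant, go back
at least to Lai and Wei \cite{lai}. Another approach to such sums appears in
\cite{carpentier}. The closest bandit analysis is that of Dani, Hayes and Kakade
\cite{dani}, who use the recursion with bounded noise. They discard its negative square
and then control the martingale term by Freedman's inequality, which gives a larger
radius. We keep the square. The idea of paying for a martingale with a negative square is
familiar from reductions of concentration to online learning \cite{abbasi12,rakhlin}. In
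particular, \cite[Section 5]{chen} obtains self-normalized bounds from a regret bound for
online regression and a scalar supermartingale. Our Lemma~\ref{lem:err} can be viewed as
a direct form of that reduction: when $\ts=\mathbf{0}$, our $h_t$ is the
Vovk--Azoury--Warmuth prediction of the noise. The optimism step, including the treatment
of the fairness term, is that of \cite{huang}. Thus the ingredients are classical. What we
add is an arrangement that reaches the constants of \cite{huang} without a vector
concentration theorem or a regret theorem for an auxiliary learner.

\section{Preliminary}

Vectors are written in bold. For a positive definite matrix $A$, we write $|A|$ for its
determinant and $\|\x\|_A^2=\x\T A\x$. Logarithms are natural.

\subsection{LinUCB Algorithm}
In round $t$ the learner sees a finite set of arms $\mathcal{A}_t$ with contexts
$\x_{t,a}\in\mathbb{R}^d$, which may depend on the past. It picks an arm $a_t$ and
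receives $r_t=\x_t\T\ts+\epsilon_t$, where $\x_t=\x_{t,a_t}$. As in the analysis of
\cite{huang}, all arms share one ridge estimator with parameter $\lambda>0$:
\[
A_t=\lambda I_d+\sum_{s\le t}\x_s\x_s\T,\qquad \te_t=A_t^{-1}\sum_{s\le t}r_s\x_s .
\]
LinUCB maximizes $\x_{t,a}\T\te_{t-1}+\alpha_tw_{t,a}$, where
$w_{t,a}=\|\x_{t,a}\|_{A_{t-1}^{-1}}$ is the width of arm $a$. Regret is measured in
expected rewards:
\[
\reg_t=\max_{a\in\mathcal{A}_t}\x_{t,a}\T\ts-\x_t\T\ts\ge0,\qquad
R_T=\sum_{t=1}^T\reg_t .
\]

\subsection{Assumptions for the Regret Bound}
Fix a horizon $T$ and any $\delta\in(0,1)$. Let $\F_{t-1}$ contain everything that
happens before $r_t$ is revealed, including the choice of $a_t$. We work under the
assumptions of \cite[Section 3.2]{huang}, with the choice of $\alpha_t$ made explicit.
\begin{enumerate}
\item A single vector $\ts$ governs the rewards of every arm.
\item $\E[\exp(h\epsilon_t-h^2/2)\mid\F_{t-1}]\le1$ for every real $h$, and hence for
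every $\F_{t-1}$-measurable $h$.
\item $\alpha_1\ge1$, and $\rho_{t-1}\le\alpha_t\le\beta$ for $1\le t\le T$.
\item $\|\x_{t,a}\|_2\le L$ for all $t$ and $a$, and $\|\ts\|_2\le M$.
\end{enumerate}
Here
\begin{align*}
\ell_t&=\log\frac{|A_t|}{\lambda^d}, &
\rho_t&=\sqrt{\lambda\|\ts\|_2^2+2\log(1/\delta)+\ell_t},\\
D&=d\log\Big(1+\frac{TL^2}{d\lambda}\Big), &
\beta&=\sqrt{\lambda}M+\sqrt{2\log(1/\delta)+D}.
\end{align*}
The choices of $\alpha_t$ in \cite{huang} are
$\sqrt{\lambda}\|\ts\|_2+\sqrt{2\log(1/\delta)+\ell_{t-1}}$ and its upper bound $\beta$.
Both lie in $[\rho_{t-1},\beta]$, because $\ell_{t-1}\le D$ by Lemma~\ref{lem:lev} below.
We do not need $\alpha_t$ to be monotone.

We use Ville's inequality \cite{ville}: a nonnegative supermartingale $(N_t)$ with
$N_0=1$ satisfies $\mathbb{P}(\exists t: N_t\ge1/\delta)\le\delta$. This is Markov's
inequality for the process stopped when it first reaches $1/\delta$.

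\section{Fairness Aware Contextual Bandits}

We recall the algorithm of \cite{huang} and then prove its regret bound.

\subsection{Problem Formulation}
Each user belongs to one of two groups, $s^+$ and $s^-$. At the start of a round, let
$\bar r^{s}$ be the average reward received so far by group $s$, and let $\bar r^{s}_a$
be the same average restricted to arm $a$. Empty averages are $0$. The aim is to keep
$\bar r^{s^+}$ close to $\bar r^{s^-}$ at a small cost in regret.

\subsection{Fair-LinUCB Algorithm}
The score
$F_a=-\operatorname{sign}(\bar r^{s^+}-\bar r^{s^-})\,(\bar r_a^{s^+}-\bar r_a^{s^-})$
is positive when arm $a$ has favored the group that is behind. Given a weight
$\gamma\ge0$, Fair-LinUCB picks an arm that maximizes
\begin{equation}\label{eq:index}
p_{t,a}=\x_{t,a}\T\te_{t-1}+\alpha_tw_{t,a}
+\gamma\alpha_t\,\frac{F_a+1}{2}\,\min_{b\in\mathcal{A}_t}w_{t,b}.
\end{equation}
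In \cite[Section 4.2]{huang}, rewards are assumed to lie in $[0,1]$, so that
$|F_a|\le1$. This is case (a) below. The proof given there uses this assumption only
through $|F_a|\le1$, and it quotes a lemma that requires $\lambda\ge\max(1,L^2)$. We
include case (b) in order to cover everything that proof covers.

\subsection{Regret Analysis}

\begin{theorem}\label{thm}
Let Assumptions 1--4 hold and let $0\le\gamma\le\Gamma$. Suppose that either
\begin{itemize}
\item[(a)] the observed rewards and the expected rewards of all arms lie in $[0,1]$, or
\item[(b)] $|F_a|\le1$ for every arm in every round, and $\lambda\ge L^2$.
\end{itemize}
Then, with probability at least $1-\delta$, the regret of Fair-LinUCB satisfies
\[
R_T\le(2+\Gamma)\sqrt{2Td\log\Big(1+\frac{TL^2}{d\lambda}\Big)}
\left(\sqrt{\lambda}M+\sqrt{2\log\frac1\delta+d\log\Big(1+\frac{TL^2}{d\lambda}\Big)}\right).
\]
\end{theorem}

\noindent\textit{Proof.}
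Let $w_t=w_{t,a_t}$ be the width of the chosen arm and let $q_t=\x_t\T A_t^{-1}\x_t\ge0$
be its leverage. We prove two lemmas, then bound the regret of one round, and then sum.

\begin{lemma}\label{lem:lev}
For $1\le t\le T$,
\[
1-q_t=\frac{|A_{t-1}|}{|A_t|}>0,\qquad (1-q_t)w_t^2=q_t,\qquad
\sum_{s\le t}q_s\le\ell_t\le D .
\]
\end{lemma}

The matrix $A_{t-1}A_t^{-1}=I_d-\x_t\x_t\T A_t^{-1}$ differs from the identity by rank at
most one, and
\[
A_{t-1}A_t^{-1}\x_t=(1-q_t)\x_t .
\]
So its determinant is $1-q_t$. Multiplying the display on the left by
$\x_t\T A_{t-1}^{-1}$ gives the second identity. The bounds
$q_s\le-\log(1-q_s)=\ell_s-\ell_{s-1}$ sum to $\sum_{s\le t}q_s\le\ell_t$. Finally, the
AM--GM inequality for the eigenvalues gives
$|A_t|\le(\operatorname{tr}A_t/d)^d\le(\lambda+TL^2/d)^d$, that is, $\ell_t\le D$.

\begin{lemma}\label{lem:err}
Let $\uu_t=\te_t-\ts$ and $V_t=\|\uu_t\|_{A_t}^2$. With probability at least $1-\delta$,
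we have $V_t\le\rho_t^2$ for all $0\le t\le T$.
\end{lemma}

Put $e_t=\x_t\T\uu_{t-1}$. The definition of the estimator gives
$A_t(\te_t-\te_{t-1})=(r_t-\x_t\T\te_{t-1})\x_t$, so
$\uu_t=\uu_{t-1}+(\epsilon_t-e_t)A_t^{-1}\x_t$. We expand the squared $A_t$-norm of this
sum, using $\|\uu_{t-1}\|_{A_t}^2=V_{t-1}+e_t^2$:
\begin{equation}\label{eq:step}
V_t-V_{t-1}=e_t^2+2e_t(\epsilon_t-e_t)+q_t(\epsilon_t-e_t)^2
=\epsilon_t^2-(1-q_t)(\epsilon_t-e_t)^2 .
\end{equation}
The starting value is $V_0=\lambda\|\ts\|_2^2$.

\smallskip
\emph{Case (a).} Here $|\epsilon_t|\le1$, since $\epsilon_t$ is a difference of two
numbers in $[0,1]$. With $h_t=(1-q_t)e_t$, Equation~\eqref{eq:step} reads
\[
V_t-V_{t-1}=q_t\epsilon_t^2+2h_t\epsilon_t-\frac{h_t^2}{1-q_t}
\le q_t+2\,(h_t\epsilon_t-h_t^2/2).
\]
As $h_t$ is $\F_{t-1}$-measurable, Assumption 2 says that
$\exp\sum_{s\le t}(h_s\epsilon_s-h_s^2/2)$ is a supermartingale starting at $1$. By
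Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$. On
that event,
\[
V_t\le V_0+2\log(1/\delta)+\sum_{s\le t}q_s\le\rho_t^2\qquad\text{for all }t\le T .
\]

\emph{Case (b).} Condition on $\F_{t-1}$. Let $\varphi$ be the standard normal density,
and let $\E_H$ average over an auxiliary scalar $H\sim\mathcal{N}(e_t,w_t^2)$. The
convolution $y\mapsto\E_H\varphi(y-H)$ is the normal density with mean $e_t$ and variance
$1+w_t^2=1/(1-q_t)$. By Equation~\eqref{eq:step} and Lemma~\ref{lem:lev}, the process
$N_t=\exp((V_t-V_0-\ell_t)/2)$ therefore satisfies
\[
\frac{N_t}{N_{t-1}}
=\sqrt{1-q_t}\,\exp\frac{\epsilon_t^2-(1-q_t)(\epsilon_t-e_t)^2}{2}
=\frac{\E_H\varphi(\epsilon_t-H)}{\varphi(\epsilon_t)}
=\E_H\exp(H\epsilon_t-H^2/2).
\]
The right side has conditional mean at most $1$, by Assumption 2 and Tonelli's theorem.
So $N_t$ is a supermartingale with $N_0=1$, and Ville's inequality gives the lemma in
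this case too.

\medskip
We now work on the event of Lemma~\ref{lem:err}. By Cauchy--Schwarz and Assumption 3,
$|\x_{t,a}\T\uu_{t-1}|\le\alpha_tw_{t,a}$ for every arm. Since $|F_a|\le1$, the last term
of Equation~\eqref{eq:index} lies in $[0,\Gamma\alpha_tw_t]$ for every arm. Hence, for a
best arm $a^*$,
\[
\x_{t,a^*}\T\ts\le p_{t,a^*}\le p_{t,a_t}\le\x_t\T\ts+(2+\Gamma)\alpha_tw_t .
\]
Thus $\reg_t\le cw_t$, where $c=(2+\Gamma)\beta\ge1$. We also have $\reg_t\le c$, because
$\reg_t\le1$ in case (a) and $w_t\le L/\sqrt\lambda\le1$ in case (b). We average the
squares of these two bounds with weights $1-q_t$ and $q_t$:
\begin{equation}\label{eq:avg}
\reg_t^2\le(1-q_t)c^2w_t^2+q_tc^2=2c^2q_t .
\end{equation}
Summing with Cauchy--Schwarz and Lemma~\ref{lem:lev} gives
\[
R_T\le\Big(T\sum_{t=1}^T\reg_t^2\Big)^{1/2}\le c\sqrt{2TD},
\]
which is the stated bound. \qed

\begin{corollary}
If $T\ge2$, $L\ge1$ and $\delta=1/T$, then with probability at least $1-1/T$ we have
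$R_T\le C'd\sqrt{T}\log(TL)$, where $C'$ depends only on $\lambda$, $M$ and $\Gamma$.
\end{corollary}

Indeed, $D\le d\log(1+1/\lambda)+2d\log(TL)$, so both $D$ and $\beta^2$ are at most a
constant times $d\log(TL)$. LinUCB is the case $\Gamma=0$, so the fairness term
multiplies the bound by $1+\Gamma/2$. In case (a), using $\reg_t\le1$ in
Equation~\eqref{eq:avg} gives the sharper bound $R_T\le\sqrt{(c^2+1)TD}$.

\section{Impact of the Reward Range}

This section is not needed for the proof. It shows that Assumptions 1--4 alone do not
imply the bound, even when $\lambda\ge\max(1,L^2)$. A range condition like that of
\cite[Section 4.2]{huang} must therefore be read as part of the original theorem.

Take $d=2$, $\lambda=4$, $L=2$, $M=2T$, $\gamma=\Gamma=1$, $\ts=(T,0)$ and no noise. All
users belong to $s^+$, which is coded by a zero second coordinate. Arms $1$ and $2$ have
contexts $(1,0)$ and $(1/2,0)$. Then $\alpha_t\ge2T$, the widths satisfy
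$w_{t,1}=2w_{t,2}\ge(T+3)^{-1/2}$, and the first coordinate of $\te_{t-1}$ lies in
$[0,T]$.

Arm $1$ is chosen in the first round. From then on $F_1=-T$ and $F_2\in\{0,-T/2\}$. For
$T\ge13$ and $2\le t\le T$ it follows that
\[
p_{t,2}-p_{t,1}\ge-\frac T2+\alpha_tw_{t,1}\Big(\frac T8-\frac12\Big)
\ge-\frac T2+\frac{T(T-4)}{4\sqrt{T+3}}>0 .
\]
So arm $2$ is chosen in all these rounds and $R_T=T(T-1)/2$. For any fixed $\delta$, the
bound of Theorem~\ref{thm} is $O(T^{3/2}\sqrt{\log T})$, and it is violated for large
$T$.

\section{Conclusion}

The regret bound of Fair-LinUCB was originally derived from the theory of self-normalized
vector martingales. We have proved it, with the same constants, from the one-round
identity~\eqref{eq:step} and one application of Ville's inequality. For rewards in
$[0,1]$, the sum of the leverages bounds both the estimation error and the regret, and
every $\lambda>0$ is allowed. The argument uses nothing about the fairness term except
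its range, so it also applies to any other score in $[-1,1]$ computed from the past, such
as one for several sensitive attributes.

\end{document}
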